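# Generative Flow Networks: the Cost of Exact Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleu and Bengio (2023) describe a Generative Flow Network (GFlowNet) as a recurrent Markov chain, which samples its target exactly once an invariant measure matches the reward. They observe that invariance need not be checked at the initial state, where the check amounts to computing the partition function. In this paper, we show how much of that difficulty reappears at the other states. We allow any state space, unlimited training, and transitions that evaluate the reward, and we count the reward evaluations needed to draw and check one trajectory. For rewards with values in $\{1,2\}$ on $N$ points, an exact GFlowNet with $m$ bits of parameters needs order $\sqrt{N/m}$ evaluations on average, which is optimal up to a logarithm. On $[0,1]^d$, all rewards of smoothness $\alpha$ admit exact GFlowNets of finite expected cost if and only if $\alpha>d/2$. Below this threshold we determine the trade-off between parameters, evaluations and balance error. Rejection sampling solves all of these problems with at most two evaluations on average.

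## 1 Introduction

A distribution $\pi=R/Z$ is often known only through evaluations of the reward $R$. GFlowNets (Bengio et al., 2021) sample from it with a learned Markov chain on a larger state space, trained to satisfy a balance condition between its forward and backward transitions (Malkin et al., 2022). Balance guarantees correct samples, and it also makes every trajectory reveal $Z$.

Deleu and Bengio (2023) express balance as the invariance of a measure $F$ under a kernel $P_F$ that returns to an initial state $s_0$ after each sample. Invariance at a state involves a sum over its parents. At $s_0$ this sum is the partition function, but on a finite state space the equation at $s_0$ follows from the others (their Proposition 2.3). One might therefore hope that a well-designed state space makes all the remaining equations cheap, at least when the target is easy to sample.

In this work, we determine how cheap they can be. Our lower bounds hold for every state space, with or without cycles, and we match them with a construction based on signed flows. Informally, after $q$ reward evaluations, an exact GFlowNet must leave unfinished a fraction of its trajectories comparable to the Monte Carlo error for $Z$. Summing that error over $q$ gives $\sqrt N$ on a finite space. On $[0,1]^d$ it gives $\sum_q q^{-1/2-\alpha/d}$, which converges exactly when $\alpha>d/2$.

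## 2 The Cost of Discrete Generative Flow Networks

Let $(\mathcal X,\lambda)$ be a standard Borel probability space, and write $Z=\int R\,d\lambda$ and $\pi=R\lambda/Z$. When $\mathcal X$ is finite, $\lambda$ is uniform. We state the definitions in general so that they also serve in Section 3.

### 2.1 Recurrent chains with access to the reward

**Definition 2.1 (Architecture).** An *architecture* consists of a standard Borel space $\mathcal S\supseteq\mathcal X\sqcup\{s_0\}$, a countable set $\Theta$, and a deterministic procedure. Given $\theta\in\Theta$, a real number $z$ and a state $s$, the procedure evaluates $R$ at finitely many adaptively chosen points. Whatever the answers, it returns a probability measure $P_F(s,\cdot)$ on $\mathcal S$ and, if $s\ne s_0$, a probability measure $P_B(s,\cdot)$ on $\mathcal S$. All maps are Borel.

The architecture has *$m$ bits* if $|\Theta|\le2^m$. A *network* for $R$ is obtained by taking $z=Z$ and any $\theta\in\Theta$.

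Thus $Z$ is given for free, and $\theta$ may depend on $R$ arbitrarily. A single countable $\Theta$ can contain all neural networks, of all sizes, with finite-precision weights. Some restriction on precision is needed, since one unrestricted real number can encode $R$.

A *complete trajectory* is a sequence $(s_0,s_1,\dots,s_\ell)$ with $s_i\ne s_0$ for $i\ge1$ and $s_\ell\in\mathcal X$. A network defines two measures of mass at most one on complete trajectories:

$$
\begin{aligned}
\mathbf P_F&=P_F(s_0,ds_1)\cdots P_F(s_{\ell-1},ds_\ell)\,P_F(s_\ell,\{s_0\}),\\
\mathbf P_B&=\pi(ds_\ell)\,P_B(s_\ell,ds_{\ell-1})\cdots P_B(s_1,\{s_0\}).
\end{aligned}
$$

**Definition 2.2 (Imbalance and cost).** The *imbalance* of a network is one minus the mass of $\mathbf P_F\wedge\mathbf P_B$. The network is *exact* if its imbalance is zero. Run $P_F$ from $s_0$ until it returns, possibly forever. Let $Q$ be the number of distinct points at which the procedure evaluates $R$ along the way, counting also the terminating state. The *cost* is $\mathbb E[Q]$.

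When both measures have mass one, the imbalance is their total variation distance. Exactness means that trajectory balance holds almost surely, with constant $Z$.

This covers the discrete setting of Deleu and Bengio. Checking

$$F(s')=\sum_s F(s)P_F(s,s')\qquad(s'\ne s_0)$$

by evaluating its terms yields $P_B(s',\cdot)$ after normalization. Under the invariance and boundary conditions of their Theorem 2.2, the products above telescope and the network is exact. The cost is then that of drawing one sample and checking invariance at the visited states other than $s_0$.

### 2.2 A square-root law

**Theorem 2.3.** *Let $|\mathcal X|=N$ be even, and consider all rewards $R:\mathcal X\to\{1,2\}$.*

1. *Let $m,T\ge1$. If an architecture with $m$ bits has, for every such reward, a network of imbalance at most $\delta$ and cost at most $T$, then for an absolute constant $c>0$,*
$$T\ge c\min\{1/\delta,\ \sqrt{N/m}\}.$$
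2. *For $\delta\in(0,1]$, imbalance at most $\delta$ is attainable at cost $O(1/\delta)$ with no bits. For $1\le b\le N$, exactness is attainable at cost $O(\sqrt{N/b})$ with $O(b\log(2N/b))$ bits.*

The proof, in Appendix C.2, uses the network as a test which rejects rewards whose partition function is too small.

For example, take $\mathcal X=\{0,1\}^n$. Suppose that states other than $s_0$ have at most $D$ parents in a fixed graph, and that computing $F(s)$ and $P_F(s,\cdot)$ takes at most $q$ reward evaluations. If the hypotheses of Deleu and Bengio's theorem can always be met with mean return time at most $L$, then

$$1+(D+1)qL\ge c\,2^{n/2}/\sqrt m.$$

So $D,q,L$ and $m$ cannot all be polynomial in $n$.

## 3 The Cost over General State Spaces

### 3.1 Existing results on exact flows

GFlowNets were extended to general spaces by Lahlou et al. (2023), and to spaces with cycles by Brunswic et al. (2024). The closest results to ours concern existence. On a finite graph, a positive backward policy determines an exact flow (Morozov et al., 2025). On general spaces, Brunswic (2026) obtains exact flows for bounded densities under a summable mixing condition. These results do not bound the number of reward evaluations needed to compute the flow.

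Computational obstructions are known for particular generation schemes, including autoregressive models (Lin et al., 2021) and denoising diffusions (Montanari and Vu, 2025). They rest on hardness assumptions. Our bounds count reward evaluations, are unconditional, and leave the generation scheme free.

### 3.2 A smoothness threshold

Let $\mathcal X=[0,1]^d$ with Lebesgue measure. For $\alpha>0$, let $\mathcal H^\alpha$ be the set of rewards $R:\mathcal X\to[1,2]$ that, on every axis-parallel subcube of side $h$, are uniformly within $h^\alpha$ of a polynomial of degree at most $\lfloor\alpha\rfloor$. This is Hölder smoothness for non-integer $\alpha$, and Zygmund smoothness for integer $\alpha$. Constants may now depend on $d$ and $\alpha$.

**Theorem 3.1.**

1. *If $\alpha>d/2$, one architecture with no bits is exact with cost $O(1)$ for every $R\in\mathcal H^\alpha$.*
2. *If $\alpha\le d/2$, there is a random reward $R\in\mathcal H^\alpha$ with $Z=3/2$ such that, for any architecture, almost surely every exact network for $R$ has infinite cost.*

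In the second statement the number of parameter bits may depend on $R$ without any bound. The obstruction is also not a failure of recurrence. For every $\alpha>0$, our construction gives an exact network with bounded mean return time and with $Q<\infty$ almost surely.

### 3.3 Approximate balance below the threshold

For $\alpha<d/2$ and $m,T\ge1$, define

$$\delta_*(m,T)=m^{-\frac{2\alpha}{d-2\alpha}}\;T^{-\frac{d+2\alpha}{d-2\alpha}}.$$

**Theorem 3.2.** *Let $\alpha<d/2$.*

1. *For every architecture with $m$ bits, there is $R\in\mathcal H^\alpha$ for which every network of cost at most $T$ has imbalance at least $c\,\delta_*$.*
2. *An architecture with $O(m\log(2/\delta_*))$ bits attains cost $O(T)$ and imbalance $O(\delta_*)$ for every $R\in\mathcal H^\alpha$.*

Both theorems are proved in Appendix C.3. The lower bounds remain valid if an evaluation also returns the derivatives of $R$ that exist at that point.

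### 3.4 Construction of networks via signed flows

These upper bounds all come from one construction. The initial state sends flow $Z$ to a uniform point $x$, which needs $R(x)$. The signed surplus $Z-R(x)$ is passed on to pairs of points, then to quadruples, and so on, and more of it cancels at each level. A state holding $2^j$ points can also afford to approximate $R$ from $2^j$ evaluations. The part of the surplus explained by that approximation is cancelled at a single extra state.

To use stored parameters, we run the construction within cells. Partition $\mathcal X$ into finitely many cells $K$ of positive measure, and write $\lambda_K=\lambda(\cdot\mid K)$.

**Proposition 3.3.** *Let $1\le R\le2$ and $J\in\{1,2,\dots,\infty\}$. Suppose that $(\theta,z)$ determines numbers $z_K$ with*

$$\sum_K\lambda(K)z_K=Z,\qquad |z_K-\lambda_K(R)|\le\eta\le1.$$

*Let $I_0=0,I_1,I_2,\dots$ be functions with $\|R-I_j\|_\infty\le e_j$, such that $I_j$ is determined on each cell by the values of $R$ at $O(2^j)$ fixed points. If $J=\infty$, assume that $\eta=0$ and $\sup_je_j<\infty$. Then there is a network of cost*

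$$O\Big(1+\sum_{j\le J}\big(2^j\eta+2^{j/2}e_j\big)\Big).$$

*If $J<\infty$, its imbalance is at most $\eta+2^{-J/2}e_J$. If $J=\infty$, it is exact and has mean return time $O(1+\sup_je_j)$.*

Several ingredients come from elsewhere. Interpolation as a control variate and the use of bumps with random signs go back to Bakhvalov (1959), who found the quadrature rate $q^{-1/2-\alpha/d}$. Doubling batches to obtain exactness follows the Bernoulli factories of Nacu and Peres (2005), and the accounting is that of multilevel Monte Carlo (Giles, 2008). Domke and Sheldon (2019) turn estimators of $Z$ into approximate samplers with auxiliary variables. A related square-root tail arises in the extra head problem (Holroyd and Peres, 2005).

## 4 Comparison with Markov chain Monte Carlo methods

The two-valued rewards of Theorem 2.3 are essentially the hardest among all rewards with a rapidly mixing local chain, however peaked those rewards may be.

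**Theorem 4.1.** *Let $|\mathcal X|=N\ge2$ and $R>0$. Let $P$ be a $\pi$-reversible kernel whose rows are computed by a fixed rule using at most $D$ reward evaluations each. Suppose that $|P^t(x,y)/\pi(y)-1|\le1/N$ for all $x,y$, where $D,t\ge1$. Then there is an exact network, with no bits, of cost $O(Dt\sqrt N\log N)$.*

The proof, in Appendix C.4, turns the collision estimator of Beretta and Tětek (2022) into a flow.

For two-valued rewards on $\{0,1\}^n$, the lazy single-site Metropolis chain has $D=n+1$ and $t=O(n^2)$, by comparison with the uniform walk. Hence, with polynomially many bits, the worst-case cost of exact invariance for rapidly mixing targets is $2^{n/2}$ up to polynomial factors.

Exact sampling alone costs at most $Dt+1$ evaluations on average. One runs the chain with probability $N/(N+1)$, and otherwise reads all of $R$ and samples from the remainder, in the manner of Jerrum et al. (1986). Table 1 summarizes the comparison.

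| Rewards | Exact sample | Exact GFlowNet |
|---|---|---|
| Values in $\{1,2\}$, $N$ points, $m\le N$ bits | $\le2$ | $\sqrt{N/m}$, up to a logarithm |
| Rapidly mixing on $\{0,1\}^n$, $\mathrm{poly}(n)$ bits | $\mathrm{poly}(n)$ | $2^{n/2}$, up to $\mathrm{poly}(n)$ |
| $\mathcal H^\alpha$ with $\alpha>d/2$ | $\le2$ | $O(1)$ |
| $\mathcal H^\alpha$ with $\alpha\le d/2$ | $\le2$ | $\infty$ |

*Table 1: Worst-case expected number of reward evaluations.*

Our lower bounds concern networks whose backward kernel is computed, and in which a return to $s_0$ without a sample counts as an error. This marks a difference between the two formulations of Deleu and Bengio. Rejection sampling satisfies their split-chain Theorem 3.6, with $\mathcal S=\mathcal X$, $P_F(x,\cdot)=\nu=\lambda$, minorization function $R/2$ and $F=2\lambda$. There, invariance is required only of the unsplit kernel, which does not distinguish restarting after a sample from restarting after a rejection. Our bounds do not apply to that check.

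Once the two kinds of restart are separated, as the usual balance losses require, the backward kernel becomes $(Z/2)\delta_{s_0}+(1-R/2)\lambda$, which depends on all of $R$. Theorem 3.1 shows that, for $\alpha\le d/2$, no redesign of the state space restores a finite cost. The split formulation can therefore be infinitely cheaper than the one with an explicit initial state.

# Appendix

## A Exactness of circulations

We first record a standard fact in the form we need.

**Lemma A.1.** *Let $\Phi$ be a finite measure on $\mathcal S^2$ whose two marginals both equal $F$, and suppose that $\Phi(\cdot\times\{s_0\})=R\lambda$. Write*

$$\Phi(ds,ds')=F(ds)P_F(s,ds')=F(ds')P_B(s',ds).$$

*Then $\mathbf P_F=\mathbf P_B$ has mass one, and an excursion from $s_0$ visits a set $A$ at most $F(A)/Z$ times on average.*

*Proof.* We have $F(\{s_0\})=Z$, so

$$F(A)=ZP_F(s_0,A)+\int_{\mathcal S\setminus\{s_0\}}F(ds)P_F(s,A).$$

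Iterating and dropping the nonnegative remainder gives the bound on visits. Taking $A=\mathcal S$ shows that the chain returns almost surely. It returns from $\mathcal X$, because $P_F(s,\{s_0\})=0$ for $F$-almost every $s\notin\mathcal X$.

By induction on the length, the path measure generated from $F$ by $P_F$ is the reversal of the one generated from $F$ by $P_B$. Restrict this identity to excursions from $s_0$, divide by $Z$, and use $P_B(s_0,\cdot)=\pi$. ∎

We will specify *signed* flows. Reversing the direction of their negative parts gives a nonnegative flow and preserves conservation.

## B Lower bounds for sign queries

Consider positive rewards

$$R_\varepsilon=R_*+\sum_{i=1}^N\varepsilon_i\varphi_i,\qquad\varepsilon\in\{-1,1\}^N,\tag{B.1}$$

where $N$ is even and the $\varphi_i$ have disjoint supports. Assume that $\int R_*\,d\lambda=Z$ and $\int\varphi_i\,d\lambda=aZ/N$, with $0<a\le1$. Each evaluation depends on at most one sign. Writing $\bar\varepsilon$ for the mean sign, the integral of $R_\varepsilon$ is $Z(1+a\bar\varepsilon)$. We call $\varepsilon$ *centered* if $\bar\varepsilon=0$.

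An *$a$-test* is a randomized decision tree that reads signs adaptively and accepts each $\varepsilon$ with probability at most $1+a\bar\varepsilon$.

**Lemma B.1.** *Fix an architecture and $\theta$. There is an $a$-test that simulates one excursion and reads at most $Q$ signs. If $\varepsilon$ is centered and the network for $R_\varepsilon$ has imbalance $\delta$, the test accepts with probability at least $1-\delta$.*

*Proof.* For every $\varepsilon$, run the procedure with $z=Z$, and define the backward measure using $R_\varepsilon\lambda/Z$ in place of $\pi$. Its mass is at most $1+a\bar\varepsilon$.

The *record* of a complete trajectory is the partial assignment of signs read at its states, including any sign needed for the reward of its terminating state. For a partial assignment $\sigma$, the set $A_\sigma$ of trajectories with record $\sigma$ is the same for all $\varepsilon$ extending $\sigma$. So are the kernels and the final reward along those trajectories. Hence the forward and backward masses $f_\sigma$ and $b_\sigma$ of $A_\sigma$ do not depend on the extension.

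The test simulates an excursion. If it is complete with record $\sigma$, the test accepts with probability $\min(1,b_\sigma/f_\sigma)$, and otherwise it rejects. Even an infinite excursion reads finitely many signs, so this is a finite decision tree for each value of the random seed. The acceptance probability is

$$\sum_{\sigma\subseteq\varepsilon}\min(f_\sigma,b_\sigma).$$

This is at most $1+a\bar\varepsilon$. For centered $\varepsilon$, it is at least the mass of $\mathbf P_F\wedge\mathbf P_B$. ∎

Let $\mathbb S$ be the uniform law on centered vectors, $\mathbb U$ the uniform law on all vectors, and $\mathbb U_\beta$ the law of independent signs with mean $-\beta$. For an assignment of $h\le N/2$ signs, the ratio of its probabilities under $\mathbb S$ and $\mathbb U$ is at most

$$\frac{\max_i\binom{N-h}{i}2^{-(N-h)}}{\binom N{N/2}2^{-N}}\le\frac{(N-h)^{-1/2}}{(2N)^{-1/2}}\le2.$$

Summing over leaves, any outcome $E$ of a randomized decision tree on which at most $N/2$ signs are read satisfies

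$$\mathbb S(E)\le2\,\mathbb U(E).\tag{B.2}$$

The next two lemmas repeat a test on one input, a standard way to handle a short witness (see Klauck, 2003).

**Lemma B.2.** *Let $T\ge1$ and $\delta\le2^{-11}a^2/T$. Let $\Omega$ be the set of inputs on which an $a$-test reads at most $T$ signs on average and accepts with probability at least $1-\delta$. Then*

$$\mathbb S(\Omega)\le4\exp(-2^{-16}a^2N/T^2).$$

*Proof.* The bound is trivial if $N<64T$. Otherwise put $k=\lfloor N/(32T)\rfloor$ and $\beta=ka/N$, so that $a/(64T)\le\beta\le1/32$. Run the test $k$ times independently. Let $E$ be the event that all runs accept and at most $N/8$ distinct signs are read.

For $\varepsilon\in\Omega$, a run conditioned on acceptance reads at most $2T$ signs on average. Markov's inequality and $\delta\le a\beta/32$ give

$$\Pr(E\mid\varepsilon)\ge\tfrac12(1-\delta)^k\ge\tfrac12e^{-2\delta k}\ge\tfrac12e^{-\beta^2N/16}.$$

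On the other hand, Hoeffding's lemma gives

$$\mathbb U_\beta(E)\le\mathbb E_{\mathbb U_\beta}\big[e^{ka\bar\varepsilon}\big]\le e^{-\beta^2N/2}.$$

The event $E$ is determined by the seeds and the first $\lfloor N/8\rfloor$ fresh signs, padded with dummy signs if necessary. These signs are independent under both $\mathbb U$ and $\mathbb U_\beta$. For one sign, the second moment of $d\mathbb U/d\mathbb U_\beta$ under $\mathbb U_\beta$ is $(1-\beta^2)^{-1}$. By Cauchy–Schwarz,

$$\mathbb U(E)^2\le(1-\beta^2)^{-N/8}\,\mathbb U_\beta(E)\le e^{-\beta^2N/4}.$$

With (B.2), we obtain $\mathbb S(\Omega)\le4e^{-\beta^2N/16}$. ∎

At $\alpha=d/2$, Lemma B.2 yields only a constant bound at each scale. To add up the scales we need a tail bound.

**Lemma B.3.** *Let $T\ge1$ and $0<\beta\le1/2$. Put*

$$k=\Big\lfloor\frac N{8T}\Big\rfloor,\qquad q=\Big\lfloor\frac1{2\beta^2\ln(8/(a\beta))}\Big\rfloor,$$

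*and assume $k,q\ge1$. Say that a run of an $a$-test fails unless it accepts after reading at most $q$ signs. Let $\Omega$ be the set of inputs on which the test reads at most $T$ signs on average and fails with probability at most $a\beta/512$. Then*

$$\mathbb S(\Omega)\le4\big(e^{-a\beta k/512}+e^{-\beta^2N/32}\big).$$

*Proof.* Perform $k$ independent runs, each stopped before it reads more than $q$ signs. Call the history before a run *good* if at most $N/2$ distinct signs have been read and their sum is at most $\beta N/4$.

Fix a good history. If the unread signs are independent with mean $-\beta$, then $\mathbb E[\bar\varepsilon]\le-\beta/4$. The next run then fails with probability at least $a\beta/4$.

Pad the fresh signs of this run to a sequence $\xi_1,\dots,\xi_q$. The likelihood ratio of biased to uniform signs is

$$\prod_i(1-\beta\xi_i)\le\exp\Big(-\beta\sum_i\xi_i\Big).$$

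Under the biased law, the exponent has mean $\beta^2q\le1$. By Hoeffding's inequality it exceeds $2$ with probability at most $e^{-1/(2\beta^2q)}\le a\beta/8$. Consequently, under $\mathbb U$, the conditional failure probability is at least $e^{-2}a\beta/8\ge p$, where $p=a\beta/64$.

Let $Y$ count the failures, and let $G$ be the event that all $k$ histories are good. Successive conditioning gives $\mathbb E_{\mathbb U}[2^{-Y}\mathbf 1_G]\le(1-p/2)^k$. Therefore

$$\mathbb U(G\cap\{Y\le pk/2\})\le2^{pk/2}e^{-pk/2}\le e^{-pk/8}.$$

By the maximal form of Hoeffding's inequality, some partial sum of the fresh signs exceeds $\beta N/4$ with probability at most $e^{-\beta^2N/32}$. Thus the event $E$ that $Y\le pk/2$ and at most $N/2$ signs are read satisfies

$$\mathbb U(E)\le e^{-pk/8}+e^{-\beta^2N/32}.$$

For $\varepsilon\in\Omega$, Markov's inequality shows that each condition defining $E$ is violated with probability at most $1/4$. Hence $\mathbb S(\Omega)\le2\,\mathbb S(E)$, and (B.2) finishes the proof. ∎

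## C Proofs

### C.1 The signed-flow construction

*Proof of Proposition 3.3.* For $0\le j\le J$, let

$$L_j=\bigsqcup_KK^{2^j},\qquad\lambda_j=\sum_K\lambda(K)\lambda_K^{\otimes2^j},$$

so that $L_0=\mathcal X$. The states are $s_0$, the elements of the $L_j$, a hub $\star_{K,j}$ for each cell and each $j\ge1$, and an extra state $\partial$ if $J<\infty$. For $u\in K^{2^j}$, put

$$g_j(u)=z_K-\lambda_K(I_j)-2^{-j}\sum_i(R-I_j)(u_i).$$

Within a cell, $g_j$ has mean $z_K-\lambda_K(R)$ and variance at most $2^{-j}e_j^2$. Hence

$$G_j:=\int|g_j|\,d\lambda_j\le\eta+2^{-j/2}e_j.\tag{C.1}$$

For $j\ge1$, split $u$ into its halves $u',u''$, and put

$$
\begin{aligned}
\rho_j(u)&=\tfrac12\big(g_{j-1}(u')+g_{j-1}(u'')\big)-g_j(u)\\
&=\lambda_K(I_j-I_{j-1})-2^{-j}\sum_i(I_j-I_{j-1})(u_i).
\end{aligned}
$$

The first line gives $\int|\rho_j|\,d\lambda_j\le G_{j-1}+G_j$. The second shows that $\rho_j$ has mean zero in each cell. It also shows that the whole function $\rho_j$ on that cell is determined by $O(2^j)$ evaluations.

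Define the following signed flows.

| Transition | Flow |
|---|---|
| $s_0\to x\in K$ | $z_K\,\lambda(dx)$ |
| $x\to s_0$ | $R(x)\,\lambda(dx)$ |
| $v\to u\in L_j$, for each half $v$ of $u$, $j\ge1$ | $\frac12g_{j-1}(v)\,\lambda_j(du)$ |
| $u\in K^{2^j}\to\star_{K,j}$, $j\ge1$ | $\rho_j(u)\,\lambda_j(du)$ |
| $u\in L_J\to\partial$ | $g_J(u)\,\lambda_J(du)$ |

*Conservation.* The signed flow leaving $L_j$ for the next level, or for $\partial$, has density $g_j$. Flow is conserved on $L_0$ because $z_K=R+g_0$, and on the other levels by the definition of $\rho_j$. It is conserved at the hubs because $\rho_j$ has mean zero. It is conserved at $s_0$ and $\partial$ because $\sum_K\lambda(K)z_K=Z$.

After reversing negative parts, the total flow is $O(1+\sum_jG_j)$, which is finite. Lemma A.1 gives exact balance and the bound on the return time.

*Kernels.* At $u\in L_j$, the kernel $P_F$ is proportional to the sum of the following terms:

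- $g_j(u)^+$ times the law of appending $2^j$ independent points of $K$ on a uniformly chosen side, or times $\delta_\partial$ if $j=J$;
- for $j\ge1$, the measure $\frac12g_{j-1}(u')^-\delta_{u'}+\frac12g_{j-1}(u'')^-\delta_{u''}+\rho_j(u)^+\delta_{\star_{K,j}}$;
- for $j=0$, the measure $R(u)\delta_{s_0}$.

At a hub, $P_F$ is proportional to $\rho_j^-\lambda_K^{\otimes2^j}$. The kernel $P_B$ is obtained by exchanging positive and negative parts and replacing $R(u)\delta_{s_0}$ by $z_K\delta_{s_0}$. Whenever a formula does not define a probability measure, the procedure returns $\delta_{s_0}$.

*Cost.* No evaluation is needed at $s_0$, and $O(2^j)$ suffice at a state or hub of level $j$. These states have total $F$-mass at most $2(G_{j-1}+G_j)$ for $j\ge1$, and at most $Z+G_0$ for $j=0$. Lemma A.1 and (C.1) give the stated cost, apart from $\partial$.

At $\partial$, replace both kernels by $\delta_{s_0}$, which needs no evaluation. This only shortens excursions, and it changes neither measure on trajectories that avoid $\partial$. The imbalance is therefore at most $F(\{\partial\})/Z\le G_J$. ∎

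### C.2 Discrete spaces

*Proof of Theorem 2.3.* Take $R_\varepsilon(i)=(3+\varepsilon_i)/2$, which has the form (B.1) with $a=1/3$. Either $\delta>2^{-11}a^2/T$, or Lemmas B.1 and B.2 apply to every $\theta$. In the latter case, at most $2^m$ sets $\Omega$ cover all centered vectors, so

$$a^2N/T^2\le2^{16}(m+2).\tag{C.2}$$

This proves the lower bound.

For imbalance $\delta$, use Proposition 3.3 with one cell, $z_K=Z$, all $I_j=0$, and the least $J\ge1$ such that $2\cdot2^{-J/2}\le\delta$.

For exactness, use $b$ cells of size at most $\lceil N/b\rceil$ and store the number of twos in each, so that $\eta=0$. Take the least $J\ge1$ with $2^J\ge\lceil N/b\rceil$. Set $I_j=0$ for $j<J$ and $I_J=R$. Then $e_J=0$ and the cost is $O(2^{J/2})$. ∎

### C.3 General spaces

Write $\gamma=\alpha/d$ and $r=\lfloor\alpha\rfloor$.

*Proof of the upper bounds in Theorems 3.1 and 3.2.* Divide $\mathcal X$ into $b$ equal cubic cells. For $j\ge1$, divide each cell into $\lceil2^{j/d}\rceil^d$ equal cubes. On each cube, let $I_j$ be the tensor-product interpolant of $R$ of degree $r$ at a fixed, rescaled grid. This operator reproduces polynomials of degree at most $r$, and its sup norm does not depend on the cube. Hence $e_j=O((b2^j)^{-\gamma})$ for $j\ge1$, while $e_0=2$.

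With $b=1$, $z_K=Z$ and $J=\infty$, Proposition 3.3 gives an exact network for every $\alpha>0$. Its cost is $O(1+\sum_j2^{j(1/2-\gamma)})$, which is finite if $\gamma>1/2$.

If $\gamma<1/2$, take $b=\lceil m^{1/d}\rceil^d$. Store each cell mean to within $\delta_*/2$, and let the procedure shift these values by a common constant so that their average is $z$. This uses $O(m\log(2/\delta_*))$ bits and allows $\eta=\delta_*$. Take the least $J\ge1$ with

$$2^J\ge T/\delta_*=(Tm^\gamma)^{2/(1-2\gamma)}.$$

The cost is $O(1+2^J\delta_*+m^{-\gamma}2^{J(1/2-\gamma)})=O(T)$. The imbalance is $O(\delta_*+T2^{-J})=O(\delta_*)$. ∎

For the lower bounds, fix a nonzero smooth function $0\le\varphi\le1$ with compact support in $(0,1)^d$. For even $\ell$ and signs indexed by $i\in\{0,\dots,\ell-1\}^d$, put

$$\psi_{\ell,\varepsilon}(x)=\sum_i\varepsilon_i\varphi(\ell x-i).$$

On a cube of side $h$, this function is within $C\min\{1,(\ell h)^{r+1}\}$ of a polynomial of degree at most $r$, namely zero or its Taylor polynomial. Since $0<\alpha<r+1$,

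$$\ell^{-\alpha}\min\{1,(\ell h)^{r+1}\}\le h^\alpha,\qquad\sum_{j\ge1}2^{-j\alpha}\min\{1,(2^jh)^{r+1}\}\le Ch^\alpha.\tag{C.3}$$

The values of $\psi_{\ell,\varepsilon}$ near any point depend on at most one sign, so the arguments below also cover derivative evaluations.

*Proof of the lower bound in Theorem 3.2.* By (C.3), the rewards $3/2+\kappa\ell^{-\alpha}\psi_{\ell,\varepsilon}$ belong to $\mathcal H^\alpha$ for a small constant $\kappa>0$. They have the form (B.1), with $N=\ell^d$ and $a=a_0N^{-\gamma}$, where $a_0=\frac23\kappa\int\varphi$.

Take the least even $\ell$ for which (C.2) is false. Then $N=O((mT^2)^{1/(1-2\gamma)})$. By Lemmas B.1 and B.2 and a union bound over $\theta$, some centered $\varepsilon$ has no network of cost at most $T$ and imbalance at most $2^{-11}a^2/T$. Finally,

$$a^2/T\ge c\,(mT^2)^{-2\gamma/(1-2\gamma)}/T=c\,\delta_*.\qquad∎$$

*Proof of the lower bound in Theorem 3.1.* Let $\varepsilon^{(j)}$ be independent uniform centered vectors of lengths $N_j=2^{jd}$, and put

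$$R=\frac32+\kappa\sum_{j\ge1}N_j^{-1/2}\psi_{2^j,\varepsilon^{(j)}}.$$

Then $Z=3/2$. Since $N_j^{-1/2}\le2^{-j\alpha}$, (C.3) shows that for small $\kappa$ this series lies in $\mathcal H^\alpha$ for all choices of signs, centered or not.

Fix $\theta$ and an integer $T\ge1$. Let $A$ be the event that the network $\theta$ is exact for $R$ and has cost at most $T$. There are countably many pairs $(\theta,T)$, so it suffices to show that $\Pr(A)=0$. Suppose instead that $\Pr(A)=\omega>0$.

Condition on all scales except $j$. The reward then has the form (B.1), with $N=N_j$ and $a=a_0N_j^{-1/2}$, where again $a_0=\frac23\kappa\int\varphi$. Apply Lemma B.3 to the test of Lemma B.1, with $\beta=MN_j^{-1/2}$. For all large $j$, its bound is at most

$$4\big(e^{-a_0M/(8192T)}+e^{-M^2/32}\big).$$

Fix $M$ so that this is at most $\omega/2$. The corresponding thresholds are

$$q_j=\Big\lfloor\frac{N_j}{2M^2\ln(8N_j/(a_0M))}\Big\rfloor,$$

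and $q_j-q_{j-1}\ge c'N_j/j$ for large $j$, with $c'>0$ independent of $j$.

On $A$, the test accepts almost surely and reads at most $Q$ signs, so it can fail only if $Q>q_j$. Averaging over the other scales, with probability at least $\omega/2$ both $A$ and the inequality

$$\Pr(Q>q_j\mid R)>\frac{a_0M}{512N_j}$$

hold. For $j_0$ large enough, it follows that

$$T\ge\mathbb E[Q\mathbf 1_A]\ge\sum_{j\ge j_0}(q_j-q_{j-1})\Pr(A\cap\{Q>q_j\})\ge\frac{c'\omega a_0M}{1024}\sum_{j\ge j_0}\frac1j=\infty.$$

This is a contradiction. ∎

### C.4 Rapidly mixing targets

*Proof of Theorem 4.1.* We divide all flows by $Z$. Fix $o\in\mathcal X$. A *walk* consists of $t$ steps of $P$, and $\hat v$ denotes the endpoint of a walk $v$.

For $k=1,2,4,\dots$, up to the first power of two that is at least $N$, introduce states

$$(x;v_1,\dots,v_k;w_1,\dots,w_k).$$

Under the law $\mu_k$, the point $x$ has law $\pi$, the $v_i$ are walks from $o$, and the $w_i$ are walks from $x$, all independent given $x$. Put

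$$W(v,w)=\frac{\mathbf 1(\hat v=\hat w)}{\pi(\hat w)},\qquad g_k=\frac1{k^2}\sum_{i,j}\big(W(v_i,w_j)-1\big).$$

To *send an amount $f$ along a random procedure*, attach a tree of new states recording its partial outcomes, one step at a time. The edge entering an outcome carries $f$ times its probability. Complete outcomes are identified with the states above. We use four kinds of flow.

1. From $s_0$, send $1$ along the procedure that draws a walk $v$ from $o$, then another walk from $\hat v$. Call the final point $x$ and the reversed second walk $w$. By reversibility, $(x;v;w)$ receives $\mu_1W$.
2. From each $x\in\mathcal X$, send $\pi(x)$ to $s_0$. Also send $-\pi(x)$ along the procedure that draws $v$ from $o$ and $w$ from $x$. The surplus at level one is now $\mu_1g_1$.
3. From each state of level $k$ below the last, send $\mu_kg_k$ along the procedure that draws $k$ new walks of each kind. Two fair bits decide whether each new list goes before or after the old one. A state of level $2k$ receives $\mu_{2k}$ times the average of four values of $g_k$, which is $\mu_{2k}g_{2k}$.
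4. From the last level, send the surplus to a single hub.

Flow is conserved at every state other than the hub, and hence also at the hub. Lemma A.1 gives exactness.

The conditional means

$$\mathbb E[W\mid x,v]=\frac{P^t(x,\hat v)}{\pi(\hat v)},\qquad\mathbb E[W\mid x,w]=\frac{P^t(o,\hat w)}{\pi(\hat w)}$$

are within $1/N$ of $1$, and so is $\mathbb E[W\mid x]$. Moreover, $\mathbb E[W]=1$ and $\mathbb E[W^2]=\sum_yP^t(o,y)/\pi(y)\le2N$. Two distinct terms of $g_k$ are independent given $x$ and any walk they share. Therefore

$$\mathbb E[g_k^2]\le N^{-2}+2N/k^2.$$

Since $k<2N$, this gives $\mathbb E|g_k|\le2\sqrt N/k$.

The procedure at level $k$ has $O(kt)$ steps. The total absolute flow, and hence the mean return time, is thus $O(t\sqrt N\log N)$.

At any state other than the hub, the required kernels are determined by $R(y)$ and $P(y,\cdot)$, where $y$ ranges over $o$ and the points listed in that state. A transition that avoids the hub lists at most one new point, and so costs at most $D+1$ new evaluations. The hub needs $N$ evaluations, but it is reached with probability $O(N^{-1/2})$. The cost is therefore $O(Dt\sqrt N\log N)$. ∎
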